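# Exact Consensus Maximisation on Noisy Data in Expected Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum consensus (MaxCon) asks for the largest subset of $n$ data points that a model with $p$ parameters fits within a tolerance. The problem is W[1]-hard in $p$, and the known guarantees for exact algorithms are of order $n^{p}$ once a constant fraction of the data are outliers. We show that this cost disappears for linear models with random noise and outliers, provided the expected consensus has a sharp peak. The Boolean infeasibility function then has, on average, only $2^{O(p)}$ upper zeros near its maximum, whatever the number of points and whatever the design matrix. We use this to analyse a deterministic search that returns the global optimum on every input. With uniform inlier noise, inlier fraction $w$, and outliers less dense than the inliers by a fixed factor, it solves $O(n^2)\,(Cw^{-1}\ln(2/w))^p$ linear programs in expectation. The iteration count of RANSAC is $w^{-p}$. For Gaussian inlier noise, the same search lowers the exponent of $n$ from $p$ to $2p/3+O(1)$.

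## 1. Introduction

Robust fitting by Maximum Consensus (MaxCon), the criterion behind RANSAC [1], selects the model that agrees with the most data. For a linear model, the input is a tolerance $\epsilon>0$ and points $(\mathbf a_i,b_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$. The task is to compute

$$
\omega=\max_{\theta\in\mathbb R^p}\big|\{i: r_i(\theta)\le\epsilon\}\big|,\qquad r_i(\theta)=|b_i-\mathbf a_i^\top\theta|, \tag{1}
$$

together with a maximiser. The vectors $\mathbf a_i$ form the *design*.

Call a subset of the data *feasible* if one model fits all of it within $\epsilon$. Tennakoon et al. [2] studied the Monotone Boolean Function (MBF) $f$ that equals $0$ on feasible subsets and $1$ on the others. In that language, (1) asks for the highest of the local optima of $f$.

**Definition 1.1 (Upper zero).** An upper zero of $f$ is a feasible set with no feasible proper superset. It is a *maximum* upper zero if its size is $\omega$.

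**Definition 1.2 (Competitive upper zero).** For $t\ge0$, an upper zero is *$t$-competitive* if its size is at least $\omega-t$.

The theory in [2] concerns *ideal* data, where every feasible set of more than $p$ points lies below one of a few upper zeros. Noisy data are not ideal, and the experiments of [2] show the resulting dilemma. The A\* tree search [3, 4] is exact, but its running time rises so steeply that the synthetic tests stop at 40 outliers. The influence-based search of [2] scales well, but has no guarantee of optimality.

The hardness results of Chin, Cai and Neumann [5] suggest that this choice is forced. We prove that it is not forced on the kind of data used in those synthetic tests. Our contributions are:

1. We replace the ideal assumption by a counting theorem for noisy data. If the responses have bounded densities and the expected consensus has a sharp peak, the expected number of $t$-competitive upper zeros is at most $(C(1+t/p))^p$. The constant depends only on the density bound and the sharpness of the peak, and not on $n$ or the design (Corollary 3.1.1).
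2. We show that a deterministic search in polynomial memory, which is exact on every input, solves only $O(n^2)C^p$ linear programs in expectation on such data (Theorem 3.2). Thus MaxCon is fixed-parameter tractable on average in $p$ alone, even with $\Theta(n)$ outliers.
3. We derive explicit bounds for bounded inlier noise with gross and pseudo outliers, for Gaussian inlier noise, and for additional adversarial outliers (Section 4).

## 2. Background

### 2.1 Restrictions and sign patterns

For $X\subseteq\{1,\dots,n\}$, write

$$
c_X(\theta)=|\{i\in X:r_i(\theta)\le\epsilon\}|,\qquad \omega(X)=\max_\theta c_X(\theta).
$$

So $\omega(X)$ is the size of a maximum upper zero of $f$ restricted to $X$. We write $[i,j]$ for $\{i,\dots,j\}$.

It helps to record on which side of a model each outlier lies. Let $\operatorname{sgn}_i(\theta)$ be $-$, $0$ or $+$ according to whether $b_i-\mathbf a_i^\top\theta$ is below $-\epsilon$, in $[-\epsilon,\epsilon]$, or above $\epsilon$. A *pattern* on $X$ is a vector $\sigma\in\{-,0,+\}^X$, and its *score* $z(\sigma)$ is its number of zeros. It is *realisable* if $\sigma=(\operatorname{sgn}_i(\theta))_{i\in X}$ for some $\theta$.

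Realisability is decided by one linear program (LP) in $p+1$ variables, which maximises a common slack in the strict inequalities. We measure cost by the number of these LPs. Each takes polynomial time on rational data, and $O(n)$ arithmetic operations for fixed $p$ [6].

### 2.2 Two geometric inequalities

For $g:\mathbb R\to[0,\infty)$, let $g^*$ be its symmetric decreasing rearrangement. This is the function obtained by replacing each set $\{g>y\}$ with the centred open interval of the same length.

The *Brascamp–Lieb–Luttinger inequality* [7] states that, for non-negative integrable functions $g_j$ and non-zero vectors $\mathbf a_j$,

$$
\int_{\mathbb R^p}\prod_j g_j(\mathbf a_j^\top\theta)\,d\theta\le\int_{\mathbb R^p}\prod_j g_j^*(\mathbf a_j^\top\theta)\,d\theta. \tag{2}
$$

The *Blaschke–Santaló inequality* [8] states that an origin-symmetric convex body $Z\subset\mathbb R^p$ and its polar $Z^\circ$ satisfy

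$$
\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\le \pi^p/\Gamma(p/2+1)^2. \tag{3}
$$

### 2.3 Related work in computer vision

Exact MaxCon algorithms follow three approaches. Enumeration of the hyperplane arrangement takes $n^{p+O(1)}$ time [9, 10]. Tree search [3, 4] builds on Matoušek's bound of $O(nk^{p+1})$ for $k$ outliers and fixed $p$ [11], which is again $n^{p+O(1)}$ when $k=\Theta(n)$. Branch and bound [12] is exact, but its cost depends on the search domain and on the strength of its bounds. See [13] for a recent survey.

The problem is NP-hard and W[1]-hard in $p$ [5]. RANSAC, its locally optimised variant [14] and the influence methods [2, 15] are fast but need not return the optimum. We know of no earlier exact algorithm with a proved cost of $n^{o(p)}$ under a noise model with a constant outlier fraction.

Our search is an instance of *Russian doll search*, due to Verfaillie, Lemaître and Schiex [16] and also used for maximum cliques [17]. The new part is its analysis. Bounding a search tree by counting near-optimal solutions has been used for random integer programs by Dey, Dubey and Molinaro [18]. Inequality (3) is the classical tool for bounding the expected number of vertices of the zero cell of a stationary Poisson hyperplane process [19, Section 10.4]. Our counting argument adapts that idea to finitely many slabs that are not stationary and include outliers.

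## 3. Proposed Method

Consider moving away from the true model by a small vector $\Delta$. The expected loss of consensus is proportional to $\sum_i|\mathbf a_i^\top\Delta|$, which is the support function of the zonotope $Z=\sum_i[-\mathbf a_i,\mathbf a_i]$. So the competitive models lie in a multiple of $Z^\circ$. Meanwhile, the expected number of vertices of the arrangement per unit volume is at most proportional to $\operatorname{vol}(Z)$.

Adding data makes $Z$ larger and $Z^\circ$ smaller, and (3) bounds the product of their volumes. This is why $n$ and the design drop out. The proof must also handle distant models, where the loss saturates and outliers may form structures of their own. All proofs are in the supplementary material.

### 3.1 Noisy structure case

**Definition 3.1.** Let $\kappa>0$, $0<\tau\le1$ and $s\ge0$. Random data are *$(\kappa,\tau,s)$-regular* if the points $(\mathbf a_i,b_i)$ are independent and there is a fixed $\theta^*\in\mathbb R^p$ such that, for every $i$:

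- **(A1)** Given $\mathbf a_i$, the response $b_i$ has a density bounded by $\kappa/(2\epsilon)$.
- **(A2)** For every $\theta\in\mathbb R^p$,

$$
\Pr[r_i(\theta^*)\le\epsilon]-\Pr[r_i(\theta)\le\epsilon]\ \ge\ \tau\,\mathbb E\min\Big\{1,\frac{|\mathbf a_i^\top(\theta-\theta^*)|}{2\epsilon}\Big\}-s .
$$

The points need not be identically distributed. In particular, the design may be any fixed list of vectors, with no condition on its rank, scale or conditioning. When $s=0$, condition (A2) says that the expected consensus has a sharp peak at $\theta^*$. A positive $s$ allows a rounded peak.

All our bounds use the two numbers

$$
\lambda_0=\Big(\max\Big\{1,\ \frac{4\kappa}{\tau},\ \frac{2ns}{p}\Big\}\Big)^{-1},\qquad K=\frac{500(1+\kappa)}{\lambda_0\,\tau}. \tag{4}
$$

When $s=0$, neither depends on $n$ or $p$.

### 3.2 Counting competitive upper zeros

We weight each realisable pattern by how its score compares with that of $\theta^*$:

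$$
W_X(\lambda)=\sum_{\sigma\text{ realisable on }X}\exp\big(\lambda\,(z(\sigma)-c_X(\theta^*))\big).
$$

**Theorem 3.1.** *For $(\kappa,\tau,s)$-regular data, every fixed $X\subseteq[1,n]$ and every $0<\lambda\le\lambda_0$,*

$$
\mathbb E\,W_X(\lambda)\le (K\lambda_0/\lambda)^p .
$$

**Corollary 3.1.1.** *The expected number of $t$-competitive upper zeros of $f$ is at most $\big(eK(1+t/p)\big)^p$.*

Thus, when $s=0$, noisy data keep one feature of ideal data. Near the top of the feasible region of the Boolean cube, the expected number of upper zeros is bounded independently of $n$.

### 3.3 Finding the maximum upper zero

A small number of competitive upper zeros does not by itself tell us how to find them, or how to rule out better ones. We do both by solving the restrictions of $f$ to the suffixes $[i,n]$, shortest first. Each optimum $\omega_i=\omega([i,n])$ then serves as an exact bound in the later rounds.

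**Algorithm 1.** Exact MaxCon by nested restrictions.

1. Set $\omega_{n+1}\leftarrow0$ and $\hat\theta\leftarrow\mathbf 0$.
2. For $i=n,n-1,\dots,1$:
   - (a) Search depth first from the empty pattern, assigning signs to the points $i,i+1,\dots,n$ in turn. *Keep* a pattern $\sigma$ on $[i,j]$ if it is realisable and
   $$z(\sigma)+\omega_{j+1}>\omega_{i+1}. \tag{5}$$
   Extend only kept patterns.
   - (b) If a pattern on $[i,n]$ is kept, end the round, set $\omega_i\leftarrow\omega_{i+1}+1$, and let $\hat\theta$ be a model realising it. Otherwise set $\omega_i\leftarrow\omega_{i+1}$.
3. Return $\hat\theta$ and its consensus set.

The algorithm uses no randomness and does not know $\theta^*$, $\kappa$, $\tau$ or $s$.

**Theorem 3.2.** *On every input, Algorithm 1 returns a maximum upper zero and uses polynomial memory. On $(\kappa,\tau,s)$-regular data, the expected number of LPs it solves is at most*

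$$
3n^2\,(eK\ln K)^p .
$$

The reason is that a pattern survives (5) only if it trails $\theta^*$ on $[i,j]$ by no more than the best model leads $\theta^*$ on $[j+1,n]$. These two blocks of data are independent, and Theorem 3.1 controls both. If the data are not regular, only the running time is affected.

## 4. Results

We now evaluate Theorem 3.2 for specific models of the data.

### 4.1 Bounded inlier noise with gross and pseudo outliers

**Corollary 4.1.** *Fix any design, any $w\in(0,1]$ and any $\rho\in[0,1)$. Suppose the errors $b_i-\mathbf a_i^\top\theta^*$ are independent, with densities*

$$
\frac{w}{2\epsilon}\mathbf 1_{[-\epsilon,\epsilon]}+\psi_i,\qquad 0\le\psi_i\le\frac{\rho w}{2\epsilon}.
$$

*Then Theorem 3.2 holds with $K\le 12000/((1-\rho)^2w)$. For fixed $\rho$, the expected number of LPs is $O(n^2)\,(Cw^{-1}\ln(2/w))^p$.*

The outlier densities $\psi_i$ may be asymmetric, multimodal and different for each point, and outliers may be in the majority. They may contain other linear structures, as long as the stated density bound holds. RANSAC needs about $w^{-p}$ iterations to draw one minimal sample of inliers. Apart from the polynomial in $n$, the exact optimum costs only a further factor $(C\ln(2/w))^p$.

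The synthetic model of [2], with perturbations applied to the responses, has $\epsilon=0.1$ and outlier errors uniform on $[-5,-0.1)\cup(0.1,5]$. This gives $\rho=(1-w)/(49w)$, so the corollary applies whenever more than 2% of the points are inliers. That model fixes the number of outliers in advance. Doing so conditions on an event of probability at least $1/(n+1)$, and multiplies the bound by at most $n+1$.

Other multi-structure data are covered through the random design. Suppose the points are identically distributed, (A1) holds, $\mathbb E\|\mathbf a_1\|<\infty$, and

$$
\Pr[r_1(\theta^*)\le\epsilon]-\Pr[r_1(\theta)\le\epsilon]\ge c\min\{1,\|\theta-\theta^*\|\}\quad\text{for all }\theta .
$$

Then (A2) holds with $s=0$ and $\tau=c/\max\{1,\mathbb E\|\mathbf a_1\|/(2\epsilon)\}$. So a unique sharp peak suffices, however many smaller structures there are.

### 4.2 Gaussian inlier noise

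**Corollary 4.2.** *Fix any design with $n\ge p$. Suppose the errors are independent with a common bounded even density $\varphi$, which is non-increasing on $[0,\infty)$ and has $\varphi'(\epsilon)<0$. Then the expected number of LPs is at most*

$$
3n^2\big(C\,(n/p)^{2/3}\ln(2n/p)\big)^p,
$$

*where $C$ depends only on $\varphi$ and $\epsilon$.*

This includes Gaussian inliers mixed with any fixed fraction, below one, of outliers uniform on $[-L,L]$ with $L>\epsilon$. The exponent matches cube-root asymptotics [20]. With a rounded peak the maximiser moves by about $n^{-1/3}$, a distance that crosses about $n^{2/3}$ constraints.

### 4.3 Adversarial outliers

**Corollary 4.3.** *Suppose an adversary inspects $n$ regular points and then inserts $m$ arbitrary points at arbitrary positions. The expected number of LPs is at most*

$$
O\big(n^2(m+1)^2\big)\,\big(30(1+m/p)^2\,eK\ln K\big)^p .
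$$

So when $s=0$, the base of the exponential grows with the number of adversarial outliers, but not with the number of random ones.

Condition (A2) cannot simply be dropped. The reduction in [5, Section 3.2] maps a graph on $M$ vertices to a data set in dimension $p$ and a target consensus. If the graph has a $p$-clique, some model attains the target with zero residuals. Otherwise no model attains it at any tolerance below $1/(M+2)$.

Now take $\epsilon<1/(2M+4)$ and add independent uniform noise on $[-\epsilon,\epsilon]$ to each response. The answer is unchanged, and (A1) holds with $\kappa=1$. Under (A1) alone, MaxCon therefore remains W[1]-hard under randomised reductions.

## 5. Conclusion

Viewing MaxCon as a search among the upper zeros of an MBF leads to a question about how many of them compete with the optimum. We have bounded that number for noisy linear data and turned the bound into an algorithmic guarantee:

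1. Like A\*, the search always returns the global optimum.
2. With a sharp peak, its expected cost is a fixed polynomial in $n$ times $C^p$, even when a constant fraction of the data are outliers.
3. The bound holds for every design matrix.

The results concern linear residuals, and we have not extended them to general quasi-convex ones. For rounded peaks we obtain a smaller exponent, but not fixed-parameter tractability. The constants are large and have not been optimised, and we report no experiments.

## Supplementary Material

Throughout, we rescale the data so that $2\epsilon=1$ and translate the parameters so that $\theta^*=\mathbf 0$. Put $d(x)=\min\{1,|x|\}$. For a matrix $A$ with rows $\mathbf a_j^\top$, let $A_B$ be the submatrix with rows in $B$. Sums over $B$ run over sets of $p$ rows.

### A. A bound that does not depend on the design

**Lemma A.1.** *Let $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^p$ and $0<\gamma\le1$. Let $g_1,\dots,g_N\ge0$ be functions on $\mathbb R$ with $\int g_j>0$ and $\int g_j+\operatorname{ess\,sup}g_j\le\mu$. Then*

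$$
\sum_B|\det A_B|\int_{\mathbb R^p}\prod_{i\in B}g_i(\mathbf a_i^\top\theta)\prod_{j\notin B}\big(1-\gamma\,d(\mathbf a_j^\top\theta)\big)\,d\theta\ \le\ \Big(\frac{\pi\sqrt e\,\mu}{\gamma}\Big)^p .
$$

*Proof.* **Step 1: a volume product.** Let $U$ be any matrix with rows $\mathbf u_j^\top$, where $\mathbf u_j\in\mathbb R^p$. We claim that

$$
\int_{\mathbb R^p}\sum_B|\det U_B|\;e^{-\|U\theta\|_1}\,d\theta\le\pi^p. \tag{6}
$$

If $U$ has rank below $p$, the integrand is zero. Otherwise, the zonotope $Z=\sum_j[-\mathbf u_j,\mathbf u_j]$ has volume $2^p\sum_B|\det U_B|$ and support function $\|U\theta\|_1$ [8]. Hence $\int e^{-\|U\theta\|_1}d\theta=p!\operatorname{vol}(Z^\circ)$. By (3) and the duplication formula for $\Gamma$, the left side of (6) is at most

$$
\frac{p!\,\pi^p}{2^p\,\Gamma(p/2+1)^2}=\pi^p\,\frac{\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2+1)}\le\pi^p .
$$

**Step 2: random scales.** For $0<y<\operatorname{ess\,sup}g_j$, let $\ell_j(y)$ be the larger of $1$ and the measure of $\{g_j>y\}$. Then $\mu_j:=\int\ell_j(y)\,dy\le\mu$. Draw $y$ with density $\ell_j(y)/\mu_j$, and set $L_j=\ell_j(y)\ge1$. Let $\chi_j$ be a Bernoulli variable with mean $\gamma$. Take all the $L_j$ and $\chi_j$ independent.

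If $|x|\le\ell/2$, then $1\le\sqrt e\,e^{-|x|/\ell}$. Integrating over the level sets of $g_j^*$ gives

$$
g_j^*(x)\le\sqrt e\int e^{-|x|/\ell_j(y)}dy
=\sqrt e\,\mu_j\,\mathbb E\Big[\frac{e^{-|x|/L_j}}{L_j}\Big]
\le\frac{\sqrt e\,\mu}{\gamma}\,\mathbb E\Big[\frac{\chi_j}{L_j}e^{-\chi_j|x|/L_j}\Big]. \tag{7}
$$

Also $d(x)\ge1-e^{-|x|}\ge1-e^{-|x|/L_j}$, so

$$
1-\gamma\,d(x)\le\mathbb E\,e^{-\chi_j|x|/L_j}. \tag{8}
$$

**Step 3: combining the bounds.** Fix $B$ with $\det A_B\ne0$, and apply (8) to every $j\notin B$. For fixed values of $(\chi_j,L_j)_{j\notin B}$, each resulting factor is either identically $1$ or an integrable symmetric decreasing function of $\mathbf a_j^\top\theta$ with $\mathbf a_j\neq\mathbf 0$. So (2) lets us replace $g_i$ by $g_i^*$ for all $i\in B$. Now apply (7) to these $p$ factors.

Let $U$ have rows $\chi_j\mathbf a_j^\top/L_j$. Since $|\det A_B|\prod_{i\in B}\chi_i/L_i=|\det U_B|$, the term for $B$ is at most

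$$
\Big(\frac{\sqrt e\,\mu}{\gamma}\Big)^p\,\mathbb E\int|\det U_B|\,e^{-\|U\theta\|_1}d\theta .
$$

The distribution of $U$ does not depend on $B$. Summing over $B$ and applying (6) inside the expectation proves the lemma. ∎

### B. Proof of Theorem 3.1

**Step 1: one data point.** Let

$$
D_j(\theta)=\mathbf 1[r_j(\theta)\le\tfrac12]-\mathbf 1[r_j(\mathbf 0)\le\tfrac12],\qquad \delta_j(\theta)=\mathbb E\,d(\mathbf a_j^\top\theta).
$$

By (A2), $\mathbb E D_j\le-\tau\delta_j+s$. Two unit intervals offset by $x$ have a symmetric difference of length $2d(x)$, so (A1) gives $\mathbb ED_j^2\le2\kappa\delta_j$.

Put $\gamma=\lambda\tau/2\le\frac12$. We use $e^y\le1+y+y^2$ for $|y|\le1$, together with $\lambda\le\min\{1,\tau/(4\kappa)\}$, to obtain

$$
\mathbb E\,e^{\lambda D_j(\theta)}\le1-\gamma\delta_j(\theta)+\lambda s\le e^{2\lambda s}\,\mathbb E\big[1-\gamma\,d(\mathbf a_j^\top\theta)\big]. \tag{9}
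$$

The second inequality holds because $1-\gamma\delta_j\ge\frac12$.

**Step 2: a bounding box.** Add a set $J$ of $p$ auxiliary points. Their vectors are $\mathbf e_1/R,\dots,\mathbf e_p/R$, where the $\mathbf e_l$ are the coordinate vectors. Their responses are uniform on $[-\frac12,\frac12]$, independent of each other and of the data. The models that fit all of them form a box $Q_R$. For $j\in J$,

$$
\Pr[r_j(\theta)\le\tfrac12]=1-d(\mathbf a_j^\top\theta)\le1-\gamma\,d(\mathbf a_j^\top\theta). \tag{10}
$$

Let $W^R$ be the part of the sum $W_X(\lambda)$ that comes from patterns realised in $Q_R$. Almost surely, every fixed model lies in $Q_R$ for all large $R$, so $W^R\to W_X(\lambda)$. By Fatou's lemma, it suffices to bound $\mathbb EW^R$ uniformly in $R$.

**Step 3: charging patterns to vertices.** For $B\subseteq X\cup J$ with $\det A_B\ne0$ and $\eta\in\{\pm\frac12\}^B$, let

$$
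v=v(B,\eta)=A_B^{-1}(\mathbf b_B-\eta).
$$

For $j\notin B$, the point $(\mathbf a_j,b_j)$ is independent of $v$, and $b_j$ has a conditional density. So almost surely $r_j(v)\ne\frac12$ for all such $B$, $\eta$ and $j$.

Take a pattern $\sigma$ realised in $Q_R$. Make its strict inequalities weak and intersect with $Q_R$. The result is a non-empty polytope, and each of its vertices is some $v(B,\eta)$. Charge $\sigma$ to one of them.

Then $v\in Q_R$, and $\sigma_j=\operatorname{sgn}_j(v)$ for every $j\in X\setminus B$. Each sign in $B\cap X$ has only two possible values. So at most $2^p$ patterns are charged to $(B,\eta)$, and each satisfies

$$
z(\sigma)-c_X(\mathbf 0)\le p+\sum_{j\in X\setminus B}D_j(v).
$$

As $\lambda\le1$, it follows that almost surely

$$
W^R\le(2e)^p\sum_{B:\,\det A_B\neq0}\ \sum_\eta\ \prod_{j\in X\setminus B}e^{\lambda D_j(v)}\prod_{j\in J\setminus B}\mathbf 1[r_j(v)\le\tfrac12].
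$$

**Step 4: taking expectations.** For each $B$, condition on the points in $B$, and apply (9) and (10) to the others. Since $2\lambda s|X|\le p$ by (4),

$$
\mathbb EW^R\le(2e^2)^p\;\mathbb E\sum_{B:\,\det A_B\neq0}\ \sum_\eta\ \prod_{j\notin B}\big(1-\gamma\,d(\mathbf a_j^\top v)\big).
$$

Now condition on all the vectors $\mathbf a_j$, and let $\varphi_i$ be the conditional density of $b_i$. Substitute $\mathbf b_B=A_B\theta+\eta$, which has Jacobian $|\det A_B|$, and sum over $\eta$. The conditional expectation of the double sum becomes exactly the left side of Lemma A.1, with

$$
g_i(x)=\varphi_i(x+\tfrac12)+\varphi_i(x-\tfrac12).
$$

Each $g_i$ has integral $2$. Its essential supremum is at most $2\kappa$ for a data point and equals $1$ for an auxiliary point. So we may take $\mu=3(1+\kappa)$, and

$$
\mathbb EW^R\le\Big(\frac{12\pi e^{5/2}(1+\kappa)}{\lambda\tau}\Big)^p\le\Big(\frac{500(1+\kappa)}{\lambda\tau}\Big)^p=\Big(\frac{K\lambda_0}{\lambda}\Big)^p .\qquad∎
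$$

**Proof of Corollary 3.1.1.** By maximality, an upper zero is the whole consensus set of any model that fits it. So distinct upper zeros give distinct realisable patterns on $[1,n]$. A $t$-competitive one has score at least $\omega-t\ge c_{[1,n]}(\theta^*)-t$. Their number is therefore at most $e^{\lambda t}W_{[1,n]}(\lambda)$. Take $\lambda=\lambda_0/(1+t/p)$, for which $\lambda t\le p$. ∎

### C. Proof of Theorem 3.2

**Correctness.** We show by downward induction on $i$ that, after round $i$, we have $\omega_i=\omega([i,n])$ and $\hat\theta$ attains this value. The true value is either $\omega_{i+1}$ or $\omega_{i+1}+1$.

Suppose some $\theta$ has $c_{[i,n]}(\theta)>\omega_{i+1}$. For every $j\ge i$,

$$
c_{[i,j]}(\theta)+\omega_{j+1}\ge c_{[i,n]}(\theta)>\omega_{i+1}.
$$

So every prefix of the pattern of $\theta$ satisfies (5), and the search reaches a kept pattern on $[i,n]$. Conversely, any kept pattern on $[i,n]$ is realisable and has score above $\omega_{i+1}$. If none is found, the previous $\hat\theta$ remains optimal. The search stores only one path and the numbers $\omega_j$, so its memory is polynomial.

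**Cost.** Fix $i\le j$, and put $X=[i,j]$ and $Y=[j+1,n]$. Let $G_Y=\omega(Y)-c_Y(\theta^*)\ge0$. A kept pattern $\sigma$ on $X$ satisfies

$$
z(\sigma)+\omega(Y)\ge\omega_{i+1}+1\ge\omega_i\ge c_X(\theta^*)+c_Y(\theta^*).
$$

That is, $z(\sigma)-c_X(\theta^*)\ge-G_Y$. For any $\lambda>0$, the number $N_{ij}$ of kept patterns on $X$ therefore satisfies

$$
N_{ij}\le W_X(\lambda)\,e^{\lambda G_Y}. \tag{11}
$$

The two factors depend on disjoint sets of points, so they are independent.

Take $\lambda=\lambda_0/\ln K$. Theorem 3.1 gives $\mathbb EW_X(\lambda)\le(K\ln K)^p$. The pattern of an optimal model for $Y$ contributes the term $e^{\lambda_0G_Y}$ to $W_Y(\lambda_0)$. By Jensen's inequality and Theorem 3.1,

$$
\mathbb E\,e^{\lambda G_Y}\le\big(\mathbb E\,W_Y(\lambda_0)\big)^{1/\ln K}\le e^p. \tag{12}
$$

Hence $\mathbb EN_{ij}\le(eK\ln K)^p$.

Each round solves at most three LPs at its root and three for each kept pattern with $j<n$. The expected total is at most

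$$
3n+3\tbinom n2(eK\ln K)^p\le3n^2(eK\ln K)^p .\qquad∎
$$

### D. Proofs for Section 4

**Proof of Corollary 4.1.** Condition (A1) holds with $\kappa=(1+\rho)w\le2w$. Shifting the tolerance band by $x$ loses mass $w\,d(x)$ from the uniform component. It gains at most $\rho w\,d(x)$ from $\psi_i$. So (A2) holds with $\tau=(1-\rho)w$ and $s=0$. Then $1+\kappa\le3$ and $1/\lambda_0\le8/(1-\rho)$, and (4) gives the bound on $K$. ∎

**Proof of Corollary 4.2.** Condition (A1) holds with $\kappa=\sup\varphi$. Let $P(x)=\int_{x-1/2}^{x+1/2}\varphi$. Since $\varphi$ is even,

$$
P(0)-P(x)=\int_0^{|x|}\big(\varphi(\tfrac12-y)-\varphi(\tfrac12+y)\big)\,dy .
$$

The integrand is non-negative, and equals $2|\varphi'(\frac12)|\,y+o(y)$ as $y\to0$. So there is a $\beta>0$ with $P(0)-P(x)\ge\beta\,d(x)^2$ for all $x$.

For every $\tau$ we have $\beta d^2\ge\tau d-\tau^2/(4\beta)$. Thus (A2) holds with $\tau=(p/n)^{1/3}$ and $s=\tau^2/(4\beta)$. Both $\kappa/\tau$ and $ns/p$ are then $O((n/p)^{1/3})$, so $K=O((n/p)^{2/3})$. ∎

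**Proof of Corollary 4.3.** We first count patterns on the inserted points. Let $F(h,p)$ be the largest number of faces of an arrangement of $h$ hyperplanes in $\mathbb R^p$. Adding one hyperplane gives $F(h,p)\le F(h-1,p)+2F(h-1,p-1)$, so $F(h,p)\le\sum_{l\le p}2^l\binom hl$.

For $0<x\le1$, this sum is at most $x^{-p}(1+2x)^h$. Take $h=2m$ and $x=p/(p+4m)$. It follows that at most $(e(1+4m/p))^p$ patterns are realisable on any subset of the inserted points.

Consider kept patterns on $[i,j]$ in the enlarged list. Let $X$ be the set of original points in $[i,j]$, and let $Y$ be the set of original points after position $j$. The inserted points add at most $m$ in total to the left side of (5). So the restriction of a kept pattern to $X$ has score at least $c_X(\theta^*)-G_Y-m$. In place of (11), we obtain

$$
N_{ij}\le\big(e(1+4m/p)\big)^p\,e^{\lambda m}\,W_X(\lambda)\,e^{\lambda G_Y}.
$$

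In the original order, $X$ is a possibly empty interval and $Y$ is the suffix that follows it. There are at most $(n+1)^2$ such pairs. Whatever the adversary does, each arises from at most $(m+1)^2$ pairs $(i,j)$. We may therefore sum over all pairs $(X,Y)$ before taking expectations.

Take $\lambda=\lambda_0/((1+m/p)\ln K)$. Then $e^{\lambda m}\le e^p$, the bound (12) still holds, and $\mathbb EW_X(\lambda)\le((1+m/p)K\ln K)^p$. Multiplying these bounds and using $4e^2<30$ completes the proof. ∎
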